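# On the Number of Convergent Cyclic Jacobi Orderings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric matrix of order $n$ has $N!$ cyclic Jacobi orderings, where $N=n(n-1)/2$. Nazareth proved convergence for a class of at least $(n/2e)^N$ of them, by showing that each cycle makes uniform progress. We prove that at most $(Cn)^N$ orderings have this property, with $C$ an absolute constant. We also prove that the number of orderings that converge for every resolution of ties in the angle rule is $(N!)^{1/2+o(1)}$. The same count holds for convergence under the standard rule in the presence of sufficiently small errors.

## 1. INTRODUCTION

Convergence of the cyclic Jacobi method has been established for one class of orderings at a time. Forsythe and Henrici [1] treated the orderings by rows and by columns, and Hansen [2] passed to equivalent orderings. Nazareth [3] generated a much larger class by a recursive procedure, and closed by remarking that the procedure could be generalized. Further classes are due to Shroff and Schreiber [4] and to Hari and Begović Kovač [5]. For $n=4$ all orderings are covered by [6].

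In the negative direction, Hansen found a subsequence of six pairs that permits arbitrarily little progress in a cycle. Brodlie and Powell [7] reported a failure caused by rounding errors. Such examples do not indicate how large a class a convergence theorem can cover. Indeed, $(N!)^{1-o(1)}$ orderings avoid Hansen's subsequence (Sec. 3).

Here we show that Nazareth's class is already close to the largest possible size, in two senses.

* The estimate on which his proof rests [3, Lemma 5] holds for at most $(Cn)^N$ orderings, however small its constant is allowed to be (Theorem 1). Any generalization that keeps this estimate can enlarge the class by at most a bounded factor per rotation.
* Suppose we give up all estimates and ask only that the off-diagonal part tend to zero, either for every resolution of ties or under sufficiently small errors. Then the number of orderings is still $n^{(1+o(1))N}$ (Theorem 2).

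We know of no earlier upper bound of this order. We do not bound the number of orderings whose convergence depends on both exact arithmetic and a particular treatment of ties, and which lack the one-cycle estimate.

Section 2 fixes the method. Section 3 defines the classes to be counted and gives the lower bound. The upper bounds are proved in Sec. 4.

## 2. THE CYCLIC JACOBI METHOD

All matrices are real and symmetric, and $n\ge3$. We write $ab$ for an unordered pair of distinct indices. A *cyclic ordering* is a bijection $t$ from the pairs to $\{1,\dots,N\}$, and $t(ab)$ is the *time* of $ab$.

Step $k$ takes the pair $ij$, $i<j$, whose time is congruent to $k$ modulo $N$, and forms
$$A_k=U_kA_{k-1}U_k^T .$$
Here $U_k$ differs from the identity only in the entries $u_{ii}=u_{jj}=\cos\phi_k$ and $u_{ij}=-u_{ji}=\sin\phi_k$. The entry $a_{ij}$ of $A_{k-1}$ is the *rotated element*. An angle is *admissible* if it annihilates this element and lies in $[-\pi/4,\pi/4]$:
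$$2a_{ij}\cos2\phi=(a_{ii}-a_{jj})\sin2\phi,\qquad |\phi|\le\pi/4. \tag{1}$$
There is exactly one admissible angle unless $a_{ii}=a_{jj}$, which we call a *tie*. The *standard rule*, used in [3], resolves ties by $\phi=(\pi/4)\operatorname{sgn}a_{ij}$, with $\operatorname{sgn}0=0$.

Put $\operatorname{off}(A)^2=\sum_{p<q}a_{pq}^2$. Two facts about admissible steps follow by direct calculation.

**Fact 1.** A step lowers $\operatorname{off}^2$ by the square of the rotated element.

**Fact 2.** A step with $|\phi|<\pi/4$ preserves $a_{ii}+a_{jj}$ and divides $a_{ii}-a_{jj}$ by $\cos2\phi$. For given $\phi$, it thus acts on the diagonal by an invertible linear map.

**Terminology.** A *$\theta$-stall* consists of a nonzero matrix $X_0$ with zero diagonal and angles $\phi_1,\dots,\phi_N\in[-\theta,\theta]$, such that every rotated element in the sequence $X_k=U_kX_{k-1}U_k^T$ is zero. The diagonal then remains zero, and all these angles are admissible. The stall is *periodic* if $X_N=X_0$.

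The idea of letting rotations carry the large entries away from the rotated elements goes back to the examples in [1, 2].

## 3. THE CLASSES OF CYCLIC ORDERINGS

### 3.1. Definitions

An ordering belongs to

* $\mathcal U_n$ if there is an $M>0$, which may depend on the ordering, such that for every $A_0=(a_{pq})$ the first cycle under the standard rule has a rotated element of modulus at least $M\max_{p<q}|a_{pq}|$;
* $\mathcal A_n$ if $\operatorname{off}(A_k)\to0$ for every $A_0$ and every choice of admissible angles;
* $\mathcal S_n$ if for every $A_0$ there are numbers $\delta_k>0$ such that, under the standard rule, $\operatorname{off}(A_k)\to0$ whenever a symmetric error of Frobenius norm at most $\delta_k$ is added before each step $k$.

Nazareth's Lemma 5 places his class in $\mathcal U_n$. By Fact 1, membership in $\mathcal U_n$ is equivalent to a bound $\operatorname{off}(A_N)\le\eta\operatorname{off}(A_0)$ with $\eta<1$ independent of $A_0$.

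His procedure splits the indices into consecutive groups $G_1,G_2$. It lists the pairs within $G_1$ recursively, then the rectangle $G_1\times G_2$, and then the pairs within $G_2$ recursively. Its Step C requires the rectangle to be taken one row at a time or one column at a time. If $G_2$ is always a single index, we obtain the orderings that take columns $2,3,\dots,n$ in turn, each in an arbitrary order. These supply our lower bound. Their convergence is known [3, 5], and we include the short proof.

**Lemma 1.** *At least $(n/2e)^N$ orderings of Nazareth's class lie in $\mathcal U_n\cap\mathcal A_n\cap\mathcal S_n$.*

*Proof.* The orderings just described number $\prod_{j<n}j!\ge\prod_{j<n}(j/e)^j\ge(n/2e)^N$, by convexity of $j\log j$.

Fix one of them, and fix angles in $[-\pi/4,\pi/4]$. Let each step act linearly on the off-diagonal part, by deleting the rotated element and rotating the other entries. Suppose that a cycle preserves the norm of some off-diagonal part. Then every deleted element is zero.

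Assume that the leading block of order $j-1$ has zero off-diagonal part when column $j$ is begun. An entry of that column is then merely multiplied by cosines until its turn comes. Hence the whole column was zero, and the assumption holds for $j+1$. The final off-diagonal part is therefore zero, and so was the initial one.

By compactness, a cycle has norm at most some $\eta<1$, uniformly in the angles. This gives membership in $\mathcal U_n$ and $\mathcal A_n$. It also gives membership in $\mathcal S_n$, with any $\delta_k\to0$. ∎

### 3.2. Example

Let $n=5$ and take the ordering
$$15,\ 25,\ 13,\ 24,\ 14,\ 23,\ 35,\ 45,\ 12,\ 34 .$$
Let $X_0=ue_5^T+e_5u^T$, where $u=(0,0,1,1,0)^T$. Use the angle $\pi/4$ at $13,24,14,23$ and the angle zero elsewhere. These four rotations change $u$ into $(1,1,0,0,0)^T$. They do so after $15,25$ and before $35,45$, so we have a $\pi/4$-stall. All the stalls found below move a single column in this way.

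**Remark.** Suppose that Step C allowed any order of the rectangle. With balanced splits, the first $j$ levels of the recursion would place about $(1-2^{-j})N$ pairs in freely ordered rectangles, each of size comparable to $n^2$. We would obtain $n^{(2-o(1))N}=(N!)^{1-o(1)}$ orderings. By the theorems below, almost none of them lies in any of our three classes.

Yet none of them contains, within a cycle, Hansen's subsequence $ab,cd,ac,bd,ad,bc$. To see this, consider the first split that separates the four indices. A split $2+2$ makes the first and last of the six pairs disjoint. A split $3+1$ makes the first three or the last three a triangle. Hansen's subsequence has neither feature.

## 4. PROOF OF THE UPPER BOUNDS

### 4.1. Summary

Orderings in our classes cannot have the corresponding stalls (Lemma 2). By convex separation, an ordering without stalls has a potential function for each index (Lemma 3). The pairs whose ends lie on opposite sides of a level of this potential form a *rigid* set, which can be arranged in time in comparatively few ways (Lemmas 4 and 5).

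It remains to cover almost all pairs by sets of this kind. For $\mathcal U_n$ an observation about triangles suffices (Lemma 6). For $\mathcal A_n$ and $\mathcal S_n$ we have to descend to smaller sets of indices and shorter intervals of time (Lemma 7).

### 4.2. Notation

Fix $0<\theta<\pi/4$, and put $\kappa=\sin^2\theta$ and $K=\lceil4/\kappa\rceil$.

The pair $ab$ has two *ends*, $(a,b)$ at $a$ and $(b,a)$ at $b$, both with time $t(ab)$. The *span* of a set of pairs is the number of integers in the shortest interval containing their times.

The $n-1$ times of the ends at $a$ divide $[0,N+1]$ into $n$ intervals, the *links* of $a$. When a pair $ab$ is under discussion, $a^-$ and $a^+$ denote the links of $a$ just before and just after $t(ab)$.

### 4.3. Stalls and potentials

A stall consists entirely of ties. We first show that it nevertheless has consequences for the standard rule.

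**Lemma 2.** *(i) An ordering with a periodic $\theta$-stall lies in neither $\mathcal A_n$ nor $\mathcal S_n$. (ii) An ordering with a $\theta$-stall does not lie in $\mathcal U_n$.*

*Proof.* (i) Repeating the stall for ever excludes $\mathcal A_n$. Let $Q_k$ vanish outside the $2\times2$ block of step $k$, and let that block be
$$\rho_k\begin{pmatrix}\cos2\phi_k&\sin2\phi_k\\ \sin2\phi_k&-\cos2\phi_k\end{pmatrix},\qquad\rho_k>0 .$$
The standard rule applied to $X_{k-1}+Q_k$ selects $\phi_k$, and $U_kQ_kU_k^T$ is diagonal. So the errors $Q_1$ and $Q_k-U_{k-1}Q_{k-1}U_{k-1}^T$, $k\ge2$, keep $\operatorname{off}$ constant. For small enough $\rho_k$ they meet any prescribed bounds $\delta_k$.

(ii) For the angles of the stall, let $p_k(X)$ be the entry of $U_{k-1}\cdots U_1XU_1^T\cdots U_{k-1}^T$ at the $k$th pair. The diagonal entries of $X$, followed by $p_1,\dots,p_N$, are $n+N$ linear forms on a space of dimension $n+N$. They all vanish at $X_0$, so they are dependent. Let $p_k$ be the first form that depends on its predecessors.

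We may therefore prescribe the diagonal of a matrix $A_0$ and the values $p_1(A_0),\dots,p_{k-1}(A_0)$ freely. Choose a diagonal and propagate it by the maps of Fact 2 for $\phi_1,\dots,\phi_{k-1}$. Since these maps are invertible, a generic choice meets no tie. Prescribe the values of $p_1,\dots,p_{k-1}$ so that (1) holds at each of these steps. The standard rule applied to $A_0$ then produces $\phi_1,\dots,\phi_{k-1}$.

Complete this cycle by the standard rule. The forms belonging to the resulting $N$ angles are still dependent, because $p_1,\dots,p_k$ are unchanged. So they vanish at some $X\ne0$. Under these rotations $X$ has a zero $2\times2$ block at the pair of every step. Hence $A_0+\lambda X$ has the same angles and rotated elements as $A_0$, for every $\lambda$. Letting $\lambda\to\infty$ shows that no $M>0$ exists. ∎

The squared entries of a moving column behave like conserved masses. A bound on the fraction of mass exchanged at each step is a linear constraint, and it bounds the angle. We can therefore apply a theorem of the alternative.

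A *potential for $v$* assigns a real number $\pi$ to every link of every index $a\ne v$, in such a way that
$$\pi(a^+)-\pi(a^-)>\kappa\max\{0,\ \pi(a^+)-\pi(b^+),\ \pi(b^-)-\pi(a^-)\} \tag{2}$$
for all distinct $a,b\neq v$. In particular, $\pi$ increases along the links of $a$, except possibly at the time $t(av)$.

**Lemma 3.** *(i) If there is no periodic $\theta$-stall, then every $v$ has a potential that agrees on the first and last links of each index and otherwise takes distinct values.*

*(ii) If there is no $\theta$-stall, then every $v$ has a potential that is positive on the links of $a$ before $t(av)$ and negative on those after it, for every $a\ne v$.*

*Proof.* (i) Identify the first and last links of each index. Regard the links of the indices other than $v$ as a basis of a real vector space. Consider the compact set of vectors
$$q\,a^++(1-q)\,b^+-p\,a^--(1-p)\,b^-, \tag{3}$$
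where $v\notin ab$, $\ p,q\in[0,1]$ and $|p-q|\le\kappa$.

Suppose that a convex combination of these vectors vanishes. Each link receives a nonnegative coefficient from the pair at which it begins, and the opposite coefficient from the pair at which it ends. Call the nonnegative coefficient its mass. The masses are not all zero. The two links of $a$ adjoining $t(av)$ have mass zero. At a pair $ab$ not containing $v$, the masses change from $c(p,1-p)$ to $c(q,1-q)$, with $c\ge0$ and $|p-q|\le\kappa$.

Write $p=\sin^2\alpha$ and $q=\sin^2\alpha'$ with $\alpha,\alpha'\in[0,\pi/2]$. Then
$$\sin^2(\alpha-\alpha')\le|\sin(\alpha-\alpha')|\sin(\alpha+\alpha')=|p-q|\le\sin^2\theta .$$
Thus the vector $u$ of square roots of the current masses, with $u_v=0$, changes by a rotation through at most $\theta$. Use the angle zero at pairs containing $v$. Then $ue_v^T+e_vu^T$ gives a periodic $\theta$-stall, contrary to hypothesis.

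Consequently some linear form $\pi$ is strictly positive on all the vectors (3). A small perturbation makes its values on the links distinct. The choices $(p,q)=(1,1)$, $(1,1-\kappa)$ and $(1-\kappa,1)$ give (2).

(ii) Make no identification. Adjoin to (3) every first link and the negative of every last link. A vanishing convex combination now gives a $\theta$-stall, by the same construction. So there is a potential that is positive on first links and negative on last links. Its monotonicity gives the remaining signs. ∎

### 4.4. Rigid sets

A bipartite graph is determined by its degrees when there is no cycle alternating between its edges and its non-edges; compare Ryser [8]. We need an approximate version of this property.

Let $F$ be a set of pairs, with times, involving $m$ indices. Let $F_\tau$ be the set of its pairs of time at most $\tau$. Suppose that each end is given one of four labels, and call an index together with a label a *node*. The degree of a node in a subset of $F$ is the number of ends in that subset with this index and label.

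We call $F$ *rigid* if the labels can be chosen so that, for every integer $\tau$, every $F'\subseteq F$ with the same node degrees as $F_\tau$ satisfies
$$|F'\,\triangle\,F_\tau|\le Km .$$

Given a potential for $v$ and a number $\sigma$, we say that $\sigma$ *separates* a pair $ab$ not containing $v$ if $\pi(b^+)<\sigma<\pi(a^-)$, for one of the two ways of naming its indices. The end at $a$ is then *upper*, and the end at $b$ is *lower*.

**Lemma 4.** *Any set of pairs separated by one level of one potential is rigid.*

*Proof.* Label an end at $a$ by whether it is upper or lower, and by whether it precedes or follows $t(av)$. Given $\tau$ and $F'$, call the pairs of $F_\tau\setminus F'$ *early* and those of $F'\setminus F_\tau$ *late*. Direct early pairs from the upper node to the lower, and late pairs from the lower node to the upper. At every node the indegree equals the outdegree. Discard the isolated nodes.

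Each remaining node $x$ has both early and late pairs. The potential of its index increases throughout the time interval that they span. Let $w_x>0$ be the distance between $\sigma$ and this potential at time $\tau+\frac12$.

If $x$ is upper, then $w_x$ is at least the sum of the increments at its early pairs. At such a pair $ab$, directed from $x$ to $y$, (2) shows that the increment exceeds $\kappa(\sigma-\pi(b^+))\ge\kappa w_y$.

If $x$ is lower, then $w_x$ is at least the sum of the increments at its late pairs. At such a pair, with lower end at $b$ and upper node $y$ at $a$, we use (2) with $a$ and $b$ interchanged. The increment exceeds $\kappa(\pi(a^-)-\sigma)\ge\kappa w_y$.

In both cases $1\ge\kappa\sum_{y:\,x\to y}w_y/w_x$. Summing over the at most $4m$ nodes gives
$$4m\ \ge\ \kappa\sum_{x\to y}\frac{w_y}{w_x}\ \ge\ \kappa\,|F'\triangle F_\tau| .$$
The last step is the inequality of the arithmetic and geometric means, since the balance of the degrees makes the product of the ratios equal to $1$. ∎

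**Lemma 5.** *Fix a set of $f\ge1$ pairs involving at most $m$ indices, and an interval of $T$ integers. The number of assignments of times in this interval that make the set rigid is at most*
$$\bigl(C_\theta\,(m^2/f)^3\,\lceil T/m\rceil\bigr)^f,$$
*where $C_\theta$ depends only on $\theta$.*

*Proof.* Divide the interval into $m$ consecutive slots of at most $\lceil T/m\rceil$ integers. There are $16^f$ labelings. Record how many ends each node has in each slot. Since $f\le m^2/2$, the number of possible records is at most $\binom{4m^2+2f}{2f}\le(7m^2/f)^{2f}$.

Consider two assignments that are rigid with the same labels and have the same record. Let $j(e)$ and $j'(e)$ be the slots they give to the pair $e$. Applying rigidity at the end of each slot and summing, we obtain $\sum_e|j(e)-j'(e)|\le Km^2$. So a labeling and a record leave at most
$$2^f\binom{Km^2+f}{f}\le\bigl(6(K+1)m^2/f\bigr)^f$$
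choices of slots. The times within the slots can be chosen in at most $\lceil T/m\rceil^f$ ways. ∎

### 4.5. Covering the pairs

We say that $v$ *covers* $ab$ if $t(ab)$ lies strictly between $t(av)$ and $t(bv)$. For the potential of Lemma 3(ii), every pair covered by $v$ is separated by $\sigma=0$. The next lemma, applied to random subsets, will show that a few indices cover most pairs.

**Lemma 6.** *In any ordering of the pairs of $k\ge3$ indices, the proportion of pairs covered by no index is at most $3/\sqrt{k-1}$.*

*Proof.* Suppose that $b$ and $b'$ have three common neighbors in the graph of uncovered pairs. For each such neighbor $a$, the middle pair in time of the triangle $abb'$ must be $bb'$. After interchanging $b$ and $b'$ if necessary, two of the neighbors, $a$ and $a'$, satisfy
$$t(ab),\,t(a'b)<t(bb')<t(ab'),\,t(a'b').$$
But $aa'$ must be the middle pair of both $aa'b$ and $aa'b'$, which is impossible.

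Thus two indices have at most two common neighbors. Counting paths of length two shows that the average degree $d$ satisfies $d(d-1)\le2(k-1)$. Hence $d\le3\sqrt{k-1}$. ∎

The potentials of Lemma 3(i) have no distinguished level, and may separate very few pairs. We shall show that in this case the pairs cluster, in both indices and time, so that we can pass to a smaller cluster.

Fix $0<\varepsilon<1/4$. Call a set $F$ of pairs *cheap* if there is an integer $m$, with $n^{2\varepsilon}\le m\le n$, such that

* $F$ involves at most $m$ indices, has at least $n^{-\varepsilon}m^2$ pairs, and has span at most $n^{1+\varepsilon}m$; and
* either $F$ is rigid or $m\le n^{4\varepsilon}$.

**Lemma 7.** *Let $n$ be sufficiently large in terms of $\theta$ and $\varepsilon$. In an ordering with no periodic $\theta$-stall, every set of at least $\varepsilon N$ pairs contains a cheap set.*

*Proof.* Suppose that for infinitely many $n$ we have such an ordering and a set $E_n$ of at least $\varepsilon N$ pairs with no cheap subset. We pass to subsequences freely. We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, uniformly over the objects considered for each $n$, and $X\approx Y$ if also $Y\lesssim X$.

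**1. A smallest block.** A *block of exponent $\gamma$* is a sequence of sets $B\subseteq E_n$, defined for infinitely many $n$, involving $m=n^{\gamma+o(1)}$ indices, with $|B|\gtrsim m^2$ and span $\lesssim nm$. The sets $E_n$ form a block of exponent $1$. A diagonal argument shows that the set of exponents is closed. Choose a block $B$ whose exponent $\gamma$ is least among those that are at least $3\varepsilon$. Then $\gamma\ge4\varepsilon$, since otherwise $B$ would be cheap.

Repeatedly delete indices whose degree is below the initial value of $|B|/m$. What remains is a block of the same exponent. So we may assume that every index of $B$ lies in at least $2h$ of its pairs, for an integer $h\approx m$. Let $V$ be the set of these $m$ indices, let $T$ be the span of $B$, and put $r=n^{-\varepsilon/2}$. From now on, all pairs and ends belong to $B$.

A *patch of scale $R$* consists of sets $P,Z\subseteq V$ with $|P|,|Z|\gtrsim Rm$, together with $\gtrsim|P||Z|$ ends $(a,b)\in P\times Z$ whose times lie in an interval of length $\lesssim RT$. We claim that

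$$\text{for fixed }c>0,\text{ no subsequence has patches with } r\le R\le n^{-c}. \tag{4}$$

Indeed, take random subsets of $P$ and $Z$ of size $\min\{|P|,|Z|,\lceil Rm\rceil\}$. Some choice retains $\gtrsim(Rm)^2$ pairs, and their span is $\lesssim nRm$. Along a subsequence this is a block with exponent in $[\gamma-\varepsilon/2,\gamma-c]$, contrary to the choice of $\gamma$.

**2. Coordinates.** For $v\in V$ take the potential of Lemma 3(i). To each end at an index $a\ne v$ attach the potential of the link of $a$ that follows it. Rank these distinct values in increasing order, and let $s_v(x)\in(0,1]$ be the rank of the end $x$ divided by $m^2$. Put $s_v=0$ on the ends at $v$. For $a\ne v$, the function $s_v$ increases along the ends at $a$ when they are read cyclically, starting at the time $t(av)$.

Let $\sigma$ be a level that is not a value of the potential. It separates fewer than $n^{-\varepsilon}m^2=r^2m^2$ pairs, since otherwise these would be cheap by Lemma 4. Consider any other pair, not containing $v$, whose two attached values lie on opposite sides of $\sigma$. At this pair the potential of one index rises through $\sigma$, which happens at most once for each index. There are also at most $m$ pairs containing $v$. Summing over one level between each two consecutive ranks, we obtain
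$$\sum_{ab\in B}|s_v(a,b)-s_v(b,a)|\le r^2m^2+2m\le2r^2m^2. \tag{5}$$

**3. Most widths are large.** Define the *width* of the end $(a,v)$ as the least length of a closed interval containing $s_v(x)$ for all but at most $h$ of the ends $x$ at $a$. We claim that, for some $\beta\approx1$, fewer than a quarter of all ends have width less than $\beta$.

If not, there is a fixed $c\in(0,\varepsilon/2]$ such that, along a subsequence, at least a quarter of the ends have width at most $R=n^{-c}$. Then some $v$ has $\gtrsim m$ such ends $(a,v)$. For each of these indices $a$, choose an interval $J_a$ of length $R$ containing at least $h$ of the values of $s_v$ at $a$.

Let $P_j$ consist of those $a$ for which $J_a$ begins in $[jR,(j+1)R)$. The ranks are distinct, so $h|P_j|\le2Rm^2+1$. Hence $|P_j|\lesssim Rm$.

There are $\gtrsim m^2$ ends $(a,b)$ with $s_v(a,b)\in J_a$. By (5), only $O(rm^2)$ of them have $|s_v(a,b)-s_v(b,a)|>r$, and we discard these. Classify the others by the $j$ with $a\in P_j$ and by $i=\lfloor t(ab)/(RT)\rfloor$. There are $O(R^{-2})$ classes. Let $Z_{ji}$ be the set of second indices $b$ occurring in class $(j,i)$.

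For fixed $b$, the points $(s_v(x),t(x)/T)$, with $x$ an end at $b$, lie on two monotone chains in a unit square. They meet $O(1/R)$ cells of a grid of mesh $R$. So $b$ occurs in $O(1/R)$ classes, and
$$\sum_{j,i}Rm\,(|Z_{ji}|+Rm)=O(m^2).$$
Some class therefore has $\gtrsim Rm(|Z_{ji}|+Rm)$ members. It has at most $|P_j||Z_{ji}|$ members, and $|P_j|\lesssim Rm$. It follows that $|P_j|\approx Rm$ and $|Z_{ji}|\gtrsim Rm$, so the class is a patch. This contradicts (4) and proves the claim.

**4. Distance.** For ends $x,y$ put
$$d(x,y)=\frac1m\sum_{v\in V}|s_v(x)-s_v(y)|+\frac{|t(x)-t(y)|}{T}.$$
List the ends at each index in order of time. Give them positions $\ell(x)$, starting from $0$ and advancing by $d(x,y)+1/m$ from an end $x$ to the next end $y$. Each $s_v$ has variation at most $2$ along the list, so $0\le\ell\le4$. Within a list, $d(x,y)\le|\ell(x)-\ell(y)|$.

Cut each list into $\lesssim1$ runs of at most $h$ consecutive ends, called *strands*.

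Call a pair, and each of its ends, *good* if both ends have width at least $\beta$ and are at distance at most $r$ from each other. By (5) and Step 3, at least $|B|/3$ pairs are good.

Suppose that $x$ and $y$ lie on a strand at $a$, and that $(a,v)$ is a good end with $t(x)<t(av)\le t(y)$. By cyclic monotonicity, $[s_v(y),s_v(x)]$ contains the values of $s_v$ at all ends at $a$ except those strictly between $x$ and $y$. Hence
$$s_v(x)-s_v(y)\ge\beta. \tag{6}$$

We next use the covering argument of the Hardy–Littlewood maximal inequality. Put $D=48m^2/|B|\approx1$. Call a good end $x$ *regular* if, for every $y$ on its strand, at least $m|\ell(x)-\ell(y)|/D$ good ends lie between $x$ and $y$ inclusive.

The other good ends are covered by intervals of positions in which this bound fails. In each list, a minimal subcover covers every point at most twice. Hence at most $8m^2/D=|B|/6$ good ends are not regular, and at least $|B|/6$ pairs have two regular ends.

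Since $rm\ge n^{\varepsilon}$, regularity and (6) give the following.

> $(*)$ Let $x$ be a regular end at $a$, let $y$ lie on its strand, and suppose that $\lambda=|\ell(x)-\ell(y)|\ge r$. Then there are $\gtrsim\lambda m$ ends $(a,v)$ between $x$ and $y$ inclusive for which $|s_v(x)-s_v(y)|\ge\beta$. In particular, $d(x,y)\gtrsim\lambda$.

**5. Segments.** Divide each strand into *segments* according to the value of $\lfloor\ell/r\rfloor$. There are $\lesssim m/r$ segments, each with at most $rm+1$ ends. The pairs with two regular ends form a graph on the segments, with $\gtrsim m^2$ edges.

Repeatedly delete segments whose degree is below half the initial ratio of edges to segments. At least half the edges survive. We are left with $\gtrsim m/r$ segments, each of degree $\gtrsim rm$. In each of them choose a regular end, its *marker*. Markers of adjacent segments are at distance at most $3r$.

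Let $\nu(x)$ be the number of markers within distance $6r$ of the marker $x$. Suppose that $\min_x\nu(x)\lesssim rm$, and take a marker attaining the minimum. Let $P$ consist of the indices of the neighbors of its segment, and let $Z$ consist of the indices of their neighbors. Then $|P|\gtrsim rm$ and $|Z|\lesssim rm$. Every member of $P$ is joined to $Z$ by $\gtrsim rm$ pairs, and all these pairs lie in one time interval of length $O(rT)$. This is a patch of scale $r$, contrary to (4).

We may therefore assume that $\nu(x)\ge q^2rm$ for all markers, where $q=\lceil n^c\rceil$ and $c>0$ is fixed.

**6. Strands that meet repeatedly.** There are now $\gtrsim q^2m^2$ ordered pairs of markers at distance at most $6r$. Some strand $S$ contains the first member of $\gtrsim q^2m$ of them. For each strand $S'$, let $X(S')$ be the set of markers of $S$ that are within $6r$ of a marker of $S'$. By $(*)$, a given marker is within $6r$ of $\lesssim1$ markers of any one strand. Hence
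$$\sum_{S'}|X(S')|\gtrsim q^2m .$$

Split each $X(S')$ into groups of $q$ consecutive members, discarding the remainder. This gives $\gtrsim qm$ groups. The *extent* of a group is the difference between its extreme positions, and is at least $(q-2)r$. The extents of the groups for one $S'$ sum to at most $4$. So at least half of all groups have extent $\lesssim1/q$.

Sorting the extents into dyadic ranges, we find an $R$ with
$$(q-2)r/2\le R\lesssim1/q$$
such that $\gtrsim qm$ groups have extent in $[R,2R]$. One of the $O(1/R)$ intervals $W=[jR,(j+3)R]$ contains the positions of $\gtrsim Rm$ of these groups. At most three of them belong to any one $S'$. The corresponding strands thus belong to a set $P$ of $\gtrsim Rm$ distinct indices.

Let $Z$ be the set of $v$ for which $s_v$ has variation at least $\beta/2$ along the ends of $S$ with positions in $W$. These variations sum over $v$ to at most $3Rm$. Hence $|Z|\le6Rm/\beta\lesssim Rm$.

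Fix $b\in P$. Let $x,x'$ be the extreme members of one of its groups, and let $y,y'$ be markers on the corresponding strand at $b$ with $d(x,y),\,d(x',y')\le6r$. By $(*)$ on $S$, and because $R/r\gtrsim n^c$,
$$|\ell(y)-\ell(y')|\ \ge\ d(x,x')-12r\ \gtrsim\ R .$$
By $(*)$ at $b$, there are $\gtrsim Rm$ ends $(b,v)$ between $y$ and $y'$ with $|s_v(y)-s_v(y')|\ge\beta$. At most $24rm/\beta$ indices $v$ satisfy
$$|s_v(x)-s_v(y)|+|s_v(x')-s_v(y')|>\beta/2 .$$
This is a vanishing proportion of those just found. Each of the others has $|s_v(x)-s_v(x')|\ge\beta/2$, and so lies in $Z$.

Every $b\in P$ is therefore joined to $Z$ by $\gtrsim Rm$ pairs. All their times lie in one interval of length $(3R+12r)T$. We have a patch with $r\le R\le n^{-c/2}$, which contradicts (4). ∎

### 4.6. The theorems

We can now count the orderings.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge3$,*
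$$(n/2e)^N\le|\mathcal U_n|\le(Cn)^N .$$

*Proof.* The lower bound is Lemma 1. Take $\theta=\pi/6$ and an ordering in $\mathcal U_n$. By Lemmas 2(ii), 3(ii) and 4, any set of pairs covered by a single index is rigid.

List the indices at random as $v_1,\dots,v_n$. Let $F_i$ be the set of pairs first covered by $v_i$, let $F_{n+1}$ be the set of uncovered pairs, and put $f_i=|F_i|$.

A uniformly random pair, together with the first $k-2$ listed indices outside it, forms a uniformly random $k$-set in which that pair is uniformly distributed. By Lemma 6, the expected value of $\sum_{i>k}f_i$ is at most $3N/\sqrt{k-1}$ for $3\le k\le n$. Summing with weights $\log(1+1/k)$, we find a listing with $\sum f_i\log i=O(N)$. Since $\sum_i1/(2i^2)<1$, concavity of the logarithm gives
$$\sum_{f_i>0}f_i\log(N/f_i)\le\sum_if_i\log(2i^2)\le C_1N, \tag{7}$$
with $C_1$ absolute. Also $f_{n+1}\le3N/\sqrt{n-1}$.

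There are at most $(N+1)^{n+1}$ sequences $(f_i)$. For a sequence satisfying (7), the number of partitions with these sizes is at most $\prod(N/f_i)^{f_i}\le e^{C_1N}$. The times of $F_{n+1}$ can be chosen in at most $N^{f_{n+1}}=e^{O(N)}$ ways. Lemma 5, with $m=n$ and $T=N$, bounds the number of choices of the other times by
$$\prod_{i\le n,\ f_i>0}\bigl(C_\theta(3N/f_i)^3\,n\bigr)^{f_i}\le n^Ne^{O(N)},$$
where we have used (7) again. Multiplying these bounds proves the theorem. ∎

**Theorem 2.** *Fix $0<\theta<\pi/4$. As $n\to\infty$, all but at most $n^{(1+o(1))N}$ cyclic orderings have a periodic $\theta$-stall. Consequently*
$$|\mathcal A_n|=(N!)^{1/2+o(1)}\qquad\text{and}\qquad|\mathcal S_n|=(N!)^{1/2+o(1)} .$$

*Proof.* Fix $0<\varepsilon<1/4$ and let $n$ be large. We first count the cheap sets of $f$ pairs, together with their times.

Since $f\ge n^{\varepsilon}m$, we can choose $m$, a set of $m$ indices, and the earliest time in at most $n^{m+3}\le2^f$ ways. The pairs can then be chosen in at most $\binom{m^2}{f}\le(en^{\varepsilon})^f$ ways. If the set is rigid, Lemma 5 allows at most $(2C_\theta n^{1+4\varepsilon})^f$ choices of times. If $m\le n^{4\varepsilon}$, the bound on the span allows at most $(n^{1+5\varepsilon})^f$. The total is at most $(C'n^{1+6\varepsilon})^f$, with $C'\geq 1$ depending only on $\theta$.

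Take an ordering without a periodic $\theta$-stall. By Lemma 7, we can remove cheap sets one after another until fewer than $\varepsilon N$ pairs remain. There are at most $2^N$ possible sequences of sizes of the removed sets. The remaining pairs can be given times in at most $N^{\varepsilon N}\le n^{2\varepsilon N}$ ways. So the number of such orderings is at most
$$(2C'n^{1+8\varepsilon})^N .$$
Since $\varepsilon$ is arbitrary, the first assertion follows. The second follows from Lemmas 1 and 2(i) and from $N!=n^{(2+o(1))N}$. ∎

Two questions remain. The argument of Lemma 7 gives no rate for the $o(1)$ in Theorem 2, and we do not know whether $(Cn)^N$ also bounds $|\mathcal A_n|$ and $|\mathcal S_n|$. Nor do we know whether the exponent $1/2$ persists for the standard rule in exact arithmetic when no uniform progress is required.
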